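# The Joint FCLT for Sample Quantile and Measures of Dispersion Holds Without a Mixing Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a joint functional central limit theorem (FCLT) for the sample quantile and the $r$-th absolute centred sample moment of a functional of a $\rho$-mixing (in particular, $\phi$-mixing) sequence, with no assumption on the rate of mixing. The normalisation is $\sqrt n$ times a slowly varying factor. For the quantile, the $L_2$ near-epoch dependence constants need only satisfy $\nu(k)=o(k^{-3/4})$, and no weaker bound suffices. We also find the exact conditions on these two sequences of coefficients under which the normalisation $\sqrt n$ can be kept: $\sum_j\rho(2^j)<\infty$ and $\sum_k k^{-1/2}\nu(k)^{2/3}<\infty$. The marginal distribution function has to be differentiable only at the quantile. These results contain the theorem of Bräutigam and Kratz, which assumes $\phi(n)=O(n^{-\kappa})$ with $\kappa>3$ and $\nu(k)=O(k^{-s})$ with $s>6$.

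## 1. Introduction and framework

A quantile and a measure of dispersion are often estimated from the same time series, Value-at-Risk and volatility being the usual example. Confidence regions and change-point tests for such a pair rest on a joint limit theorem. We study how much serial dependence this limit theorem tolerates.

For quantiles alone, Ghosh [7] showed in the iid case that differentiability at one point is enough. Sharipov and Wendler [20] obtained this for observations with summable strong mixing coefficients. Shao and Yu [18] treated the empirical process of $\rho$-mixing observations with $\sum_j\rho(2^j)<\infty$. For functionals of mixing sequences, Wendler [22] and Vogel and Wendler [21] need polynomial rates of both mixing and approximation. For causal functionals of iid variables with a bounded density, the results of Dedecker and Prieur [5, 6] apply to $L_2$ approximation rates $k^{-s}$ with $s>3/2$. Other conditions are available when conditional distributions are smooth (see Wu [23]), which we do not assume. On the dispersion side, Segers [16] studied the mean absolute deviation.

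The closest result is the joint FCLT of Bräutigam and Kratz [4]. They assume a $\phi$-mixing rate $n^{-\kappa}$ with $\kappa>3$, an approximation rate $k^{-s}$ with $s>6$ for the process, and a rate $k^{-\gamma}$ with $\gamma>2$ for its $r$-th absolute power. They also assume $2r$ moments and two derivatives of the distribution function near the quantile.

For partial sums of variables that are themselves mixing, it is classical that a mixing rate can be dispensed with; see Ibragimov [9], Peligrad [14] and, for recent work, Matsui [12]. In this paper we show that the same is true of the joint FCLT for functionals. We then identify the exact rates at which the theorem, and its $\sqrt n$ version, stop being true.

Let $(Z_n)_{n\in\mathbb Z}$ be strictly stationary and put $\mathcal F_s^t=\sigma(Z_i,\ s\le i\le t)$.

**Definition (mixing).** Let $\rho(n)$ be the supremum of $|\operatorname{Corr}(U,U')|$ over $U\in L_2(\mathcal F_{-\infty}^0)$ and $U'\in L_2(\mathcal F_n^\infty)$. The sequence $Z$ is $\rho$-mixing if $\rho(n)\to0$.

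A $\rho$-mixing sequence is ergodic. Since $\rho(n)\le2\phi(n)^{1/2}$, every $\phi$-mixing sequence is $\rho$-mixing [2].

**Definition (near-epoch dependence).** A functional of $Z$ is a sequence $V_n=g(Z_{n+i},\,i\in\mathbb Z)$ with $g$ measurable. We write
$$V_i^{(k)}=\mathbb E[V_i\mid\mathcal F_{i-k}^{i+k}],\qquad \nu_b(V,k)=\|V_0-V_0^{(k)}\|_b,\qquad S_n(V)=V_1+\dots+V_n .$$

We often use that a conditional expectation is the best approximation in $L_2$, and the best up to a factor $2$ in $L_b$.

The observations are a real functional $X$ of $Z$, with distribution function $F$ and mean $\mu$, and $\nu(k):=\nu_2(X,k)$. Fix $p\in(0,1)$ and a real number $r\ge1$. Let $q=\inf\{x:F(x)\ge p\}$ and $\mu_r=\mathbb E|X_0-\mu|^r$. Their estimators are
$$q_n=X_{(\lceil np\rceil)},\qquad \hat\mu_{r,n}=\frac1n\sum_{i=1}^n|X_i-\bar X_n|^r .$$
We use two conditions on $F$, which coincide when $r>1$.

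- $(C)$ $F$ is differentiable at $q$, with $f:=F'(q)>0$. If $r=1$, $F$ is continuous at $\mu$.
- $(C^+)$ Condition $(C)$ holds and, if $r=1$, $|F(x)-F(\mu)|=O(|x-\mu|^\eta)$ as $x\to\mu$, for some $\eta>0$.

The symbol $\Rightarrow$ denotes convergence in distribution, in the Skorohod space over $[0,1]$ for processes. $W_\Gamma$ is a Brownian motion with covariance matrix $\Gamma$ at time $1$. Constants $C$ may change from line to line.

Section 2 states the results and Section 3 gives applications. Section 4 collects the auxiliary results, and Section 5 contains all proofs.

## 2. The Bivariate FCLT

Let $c_r=r\,\mathbb E[|X_0-\mu|^{r-1}\operatorname{sgn}(X_0-\mu)]$, $T_0=0$ and
$$T_n=\begin{pmatrix}q_n-q\\ \hat\mu_{r,n}-\mu_r\end{pmatrix},\qquad 
Y_i=\begin{pmatrix}Y_{1,i}\\Y_{2,i}\end{pmatrix}=\begin{pmatrix}(p-\mathbf 1\{X_i\le q\})/f\\ |X_i-\mu|^r-\mu_r-c_r(X_i-\mu)\end{pmatrix}.$$
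We write $Y_1$ and $Y_2$ for the two coordinate processes. Put
$$\Sigma_n=\operatorname{Cov}S_n(Y),\quad a_{n,l}=(n+\Sigma_{n,ll})^{1/2},\quad D_n=\operatorname{diag}(a_{n,1},a_{n,2}),\quad \Gamma_n=D_n^{-1}\Sigma_nD_n^{-1}.$$
The term $n$ in $a_{n,l}$ makes a non-degeneracy assumption unnecessary.

**Theorem 1 (FCLT without a mixing rate).** *Assume $(C^+)$ and*

- $(R)$ $\rho(n)\to0$;
- $(N)$ $\nu(k)=o(k^{-3/4})$;
- $(B)$ *for some $b>2$, both $V=X$ and $V=|X-\mu|^r$ are in $L_b$ and satisfy $\nu_b(V,k)=o(k^{-1/2})$.*

*Then $a_{n,l}^2/n$ is slowly varying for $l=1,2$, and the Prokhorov distance between the laws of*
$$\big(D_n^{-1}\lfloor nt\rfloor\,T_{\lfloor nt\rfloor}\big)_{t\in[0,1]}\qquad\text{and}\qquad W_{\Gamma_n}$$
*tends to $0$. In particular, if $\liminf\det\Gamma_n>0$, then $\Sigma_n^{-1/2}\lfloor nt\rfloor T_{\lfloor nt\rfloor}$ converges in distribution to a standard planar Brownian motion.*

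**Theorem 2 (FCLT with normalisation $\sqrt n$).** *Assume $(C)$, $\mathbb E|X_0|^{2r}<\infty$ and*

- $(R^*)$ $\sum_j\rho(2^j)<\infty$;
- $(N^*)$ $\sum_kk^{-1/2}\nu(k)^{2/3}<\infty$;
- $(B^*)$ $\sum_kk^{-1/2}\nu_2(|X-\mu|^r,k)<\infty$.

*Then $\Sigma_n/n$ converges to a matrix $\Gamma$, and $\sqrt n\,t\,T_{\lfloor nt\rfloor}\Rightarrow W_\Gamma(t)$.*

The next theorem shows that $(N)$, $(N^*)$ and $(R^*)$ cannot be weakened. Its last part concerns Corollary 5 below.

**Theorem 3 (optimality).** *Let $(v(k))_{k\ge1}$ be positive and non-increasing.*

(a) *Suppose $v(k)\ne o(k^{-3/4})$. There is a functional $X$ of an iid sequence, with uniform marginal law and $\nu\le v$, such that $\sqrt n(q_n-q)$ has a non-degenerate non-Gaussian limit along a subsequence. Thus no centring and scaling makes $q_n$ asymptotically standard normal, and the conclusion of Theorem 1 fails.*

(b) *Suppose $\sum_kk^{-1/2}v(k)^{2/3}=\infty$. There is a functional $X$ of an iid sequence, with uniform marginal law and $\nu\le v$, such that $\sqrt n|q_n-q|\to\infty$ in probability.*

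(c) *Suppose $1/k\le v(k)\le1$, $v(k)\to0$ and $\sum_jv(2^j)=\infty$. There is a Gaussian sequence $X=Z$ with $\rho(n)=O(v(n))$ such that $\sqrt n|q_n-q|\to\infty$ in probability.*

(d) *Let $r>1$, $m>2r$ and $0<s<\frac{m-2}{2(m-2r)}$. There is a functional $X$ of an iid sequence, with a smooth positive density, $\mathbb E|X_0|^m<\infty$ and $\nu(k)=O(k^{-s})$, such that $\sqrt n(\hat\mu_{r,n}-\mu_r)$ is not tight.*

*The examples in (a)–(c) satisfy $(C^+)$, $(B)$ and $(B^*)$ for every $r$.*

**Remark 4.**

1. Theorem 2 contains the main theorem of [4], whose formulas are written for $\mu=0$. Condition $(R^*)$ already holds if $\phi(n)=O((\log n)^{-2-\varepsilon})$. Condition $(N^*)$ holds for $s>3/4$, and $(B^*)$ for $\gamma>1/2$. Whenever the autocovariance series of $Y$ converges, its sum is $\Gamma$, so $\Gamma$ is the matrix of [4].
2. The two thresholds are different. For the bound $\nu(k)\le k^{-3/4}(\log k)^{-a}$, the FCLT is guaranteed exactly when $a>0$, and its $\sqrt n$ version exactly when $a>3/2$.
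3. We do not claim that $(B)$ and $(B^*)$ are necessary. Part (c) shows that $(R^*)$ is optimal within the $\rho$-mixing class, not within the $\phi$-mixing class. The variant of [4] for absolutely regular sequences is not treated here.

A moment assumption removes the separate hypothesis on the $r$-th power.

**Corollary 5.** *Let $\mathbb E|X_0|^m<\infty$ for some $m>2r$. If $\nu(k)=O(k^{-s})$ with $s>\frac{m-2}{2(m-2r)}$, then $(B)$ and $(B^*)$ hold. In particular they follow from $\nu(k)=O(k^{-3/4})$ when $m>6r-4$. All of $(N)$, $(N^*)$, $(B)$, $(B^*)$ hold when*
$$s>s^*:=\max\Big\{\frac34,\ \frac{m-2}{2(m-2r)}\Big\}.$$

By Theorem 3(b) and (d), the conclusion of Theorem 2 can fail for every $s<s^*$.

The unknown normalisation in Theorem 1 cancels in the self-normalised statistic of Lobato [11] and Shao [19]. This gives confidence regions that are valid with no mixing rate.

**Corollary 6.** *Assume the hypotheses of Theorem 1 and $\liminf\det\Gamma_n>0$. Let $\hat V_n=n^{-2}\sum_{k\le n}k^2(T_k-T_n)(T_k-T_n)^T$, which depends on the data only. Then*
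$$nT_n^T\hat V_n^{-1}T_n\Rightarrow W(1)^T\Big(\int_0^1W^\circ(t)W^\circ(t)^Tdt\Big)^{-1}W(1),$$
*where $W$ is a standard planar Brownian motion and $W^\circ(t)=W(t)-tW(1)$.*

*Idea of the proof.* The usual argument approximates each indicator $\mathbf 1\{X_i\le q\}$ separately. This costs $\nu(k)^{1/3}$ in $L_2$, hence $k\nu(k)^{1/3}$ on a block of length $k$. We approximate whole blocks instead.

- Many indicators in a block can change only if many observations move far, or many lie close to $q$. A recursion over block lengths shows that the second event is rare (Proposition 11). The cost of a block drops to about $k\nu(k)^{2/3}$. Each step of the recursion involves a fixed number of blocks, so it needs no mixing rate. This is the main new ingredient.
- Sums that can be approximated to within $o(\sqrt n)$ satisfy an FCLT (Proposition 10). Here we adapt Ibragimov's doubling argument [9]. The hypotheses are analogues of the projective conditions of Wu and Woodroofe [24] and Maxwell and Woodroofe [13].
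- Both estimators are linearised uniformly over all sample sizes $k\le n$. For the quantile we use Proposition 11 and an inversion in the manner of Ghosh [7]. For the moment we use convexity.

## 3. Application to linear and stochastic volatility processes

**Corollary 7.** *Let $X_n=\sum_{j\in\mathbb Z}\psi_jZ_{n-j}$, where $Z$ is real and $\rho$-mixing with $\mathbb E|Z_0|^m<\infty$. Put $\tau(k)=\sum_{|j|>k}|\psi_j|$.*

(i) *If $(C^+)$ holds, $m>2r$ and $\tau(k)=o(k^{-3/4})$, then Theorem 1 applies.*

(ii) *If $(C)$ and $(R^*)$ hold, $m=2r$ and $\sum_kk^{-1/2}\tau(k)^{2/3}<\infty$, then Theorem 2 applies.*

For ARMA processes $\tau$ decays geometrically, so (i) covers $\phi$-mixing innovations with any rate of mixing. The next example shows that the two estimators may need different normalisations.

**Example 8.** Let $G$ be a Gaussian sequence from the proof of Theorem 3(c). Its covariances are non-negative and not summable. Let $X_n=e^{G_n}\epsilon_n$, with $\epsilon$ iid standard normal and independent of $G$, and let $p=1/2$. The sequence $Z=(G,\epsilon)$ is $\rho$-mixing [2], so Theorem 1 applies.

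The signs of the $X_n$ are iid and independent of their moduli. Hence $c_r=0$, $\Sigma_n$ is diagonal and $\Sigma_{n,11}=n/(4f^2)$. On the other hand, $\operatorname{Cov}(|X_0|^r,|X_k|^r)\ge c\operatorname{Cov}(G_0,G_k)$ with $c>0$, so $\Sigma_{n,22}/n\to\infty$. The joint FCLT and Corollary 6 hold, although $\hat\mu_{r,n}$ is not $\sqrt n$-consistent.

## 4. Auxiliary Results

Throughout this section $Z$ is $\rho$-mixing.

### 4.1 Partial sums

The first lemma is a version of Shao's maximal inequality [17].

**Lemma 9.** *Let $\gamma=3/4$, or let $\gamma=1/2$ if $(R^*)$ holds. There is a constant $C$, depending only on $\rho(\cdot)$, such that for all $\ell,n\ge1$ and every centred functional $V$ with $V_0$ measurable for $\mathcal F_{-\ell}^\ell$,*
$$\big\|\max_{k\le n}|S_k(V)|\big\|_2\le C\ell^{1-\gamma}n^\gamma\|V_0\|_2 .$$

For a functional $V$, define
$$\Delta_b(V,n)=\max_{k\le n}\big\|S_k(V)-\mathbb E[S_k(V)\mid\mathcal F_1^k]\big\|_b .$$
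Approximating $V_i$ by $V_i^{(\min(i-1,k-i))}$ gives
$$\Delta_b(V,n)\le4\sum_{0\le k<n}\nu_b(V,k).\tag{1}$$

**Proposition 10.** *Let $2<b<3$ and let $V$ be a centred $\mathbb R^d$-valued functional in $L_b$ with $\Delta_b(V,n)=o(\sqrt n)$. Define $\Sigma_n,a_{n,l},D_n,\Gamma_n$ from $V$ as in Section 2.*

(i) *Each $a_{n,l}^2/n$ is slowly varying. Along every subsequence on which $\Gamma_n\to\Gamma$, we have $D_n^{-1}S_{\lfloor nt\rfloor}(V)\Rightarrow W_\Gamma(t)$.*

(ii) *If also $(R^*)$ holds and $\sum_j2^{-j/2}\Delta_b(V,2^j)<\infty$, then $\Sigma_n/n$ converges.*

### 4.2 Observations near the quantile

Assume $(C)$ and $X_0\in L_2$. Then $\mathbb P(|X_0-q|<R)\le LR$ for some $L$ and all $R>0$. Replacing $X$ by $LX$ changes only constants, so in this subsection and its proofs we take $L=1$.

Define $e_j$ by
$$2^{-j/2}e_j=2^{-j/10}+\sum_{i=0}^j2^{-(j-i)/10}\,2^{i/2}\nu(2^i)^{2/3}.$$
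Since $\nu$ is non-increasing, $(N^*)$ implies $(N)$, and
$$(N)\ \text{implies}\ 2^{-j/2}e_j\to0,\qquad (N^*)\ \text{implies}\ \sum_j2^{-j/2}e_j<\infty.\tag{2}$$

Fix $\Lambda\ge2$. Let $\mathcal W_R$ be the class of functions $w=u^2$, where $u:\mathbb R\to[0,1]$ is $(\Lambda/R)$-Lipschitz and vanishes outside $(q-R,q+R)$. Put
$$H_k(w)=\sum_{i=1}^k\big(w(X_i)-\mathbb Ew(X_0)\big),\qquad A(k)=\sup_{R>0}\ \sup_{w\in\mathcal W_R}\frac{\mathbb E\big(|H_k(w)|\wedge kR\big)^4}{kR}.$$
As $|H_k(w)|\le k$, we have $A(k)\le k^3<\infty$.

**Proposition 11.** *There is a constant $C$ such that $A(2^j)\le Ce_j^3$ for all $j\ge0$.*

**Lemma 12.**

(i) *For $2<b<3$, we have $\Delta_b(Y_1,n)\le C\sum_{2^j\le n}e_j$.*

(ii) *For every bounded interval $J$ and $\eta>0$, there are $C,R_0>0$ such that, for $k=2^j$ and $0<R\le R_0$,*
$$\mathbb P\Big(\big|\#\{i\le k:X_i\in q+RJ\}-f|J|kR\big|>\eta kR\Big)\le C\Big(\frac{e_j}{kR}\Big)^3 .$$

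### 4.3 Representations of the two estimators

**Proposition 13.** *Under $(C)$ and $(N)$, we have $\max_{k\le n}|k(q_k-q)-S_k(Y_1)|=o_P(a_{n,1})$.*

The next result is a uniform version of the expansions in [4, 16].

**Proposition 14.** *Assume $(C)$, $\mathbb E|X_0|^{2r}<\infty$ and one of the following:*

(i) $\max_{k\le n}|S_k(X-\mu)|=O_P(\sqrt n)$;

(ii) *$(C^+)$ and $(N)$ hold, and $\max_{k\le n}|S_k(X-\mu)|=O_P(n^{1/2+\varepsilon})$ for every $\varepsilon>0$.*

*Then $\max_{k\le n}|k(\hat\mu_{r,k}-\mu_r)-S_k(Y_2)|=o_P(\sqrt n)$.*

## 5. Proofs

### 5.1 Proofs of the Theorems

**Proof of Theorem 1.** We may take $b<3$. By Lemma 12(i) and (2), $\Delta_b(Y_1,n)=o(\sqrt n)$. By (1) and $(B)$, the same holds for $Y_2$ and $X-\mu$. So Proposition 10(i) applies to $Y$ and to $X-\mu$. For the latter it gives hypothesis (ii) of Proposition 14. Propositions 13 and 14 now yield
$$\max_{k\le n}\big|D_n^{-1}(kT_k-S_k(Y))\big|\to0\quad\text{in probability}.$$
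The matrices $\Gamma_n$ are bounded. Every subsequence therefore has a further subsequence on which $\Gamma_n\to\Gamma$, and along it both laws in the theorem converge to that of $W_\Gamma$.

For the last assertion, let $M_n=\Sigma_n^{-1/2}D_n$. Then $M_n\Gamma_nM_n^T$ is the identity, so $M_n$ is bounded when $\liminf\det\Gamma_n>0$. The same subsequence argument concludes. $\square$

**Proof of Theorem 2.** Put $\|V\|_*=\sup_nn^{-1/2}\|\max_{k\le n}|S_k(V)|\|_2$. Let $V$ be $X-\mu$ or $Y_2$. By $(N^*)$ and $(B^*)$, $\sum_j2^{j/2}\nu_2(V,2^j)<\infty$. Lemma 9, applied to the differences $V^{(2^{j+1})}-V^{(2^j)}$, gives
$$\|V-V^{(2^J)}\|_*\le C\sum_{j\ge J}2^{j/2}\nu_2(V,2^j)\to0\qquad(J\to\infty).$$
Truncate and recentre $V^{(2^J)}$, and use Lemma 9 again. For each $\varepsilon>0$ we obtain a bounded centred functional $\tilde V$, depending on finitely many coordinates, with $\|V-\tilde V\|_*<\varepsilon$. In particular $\|V\|_*<\infty$.

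By (1), (2) and Lemma 12(i), the pair $(Y_1,\tilde Y_2)$ satisfies both parts of Proposition 10. So its partial sums, divided by $\sqrt n$, have a limiting covariance matrix and converge to the corresponding Brownian motion. Letting $\varepsilon\to0$ and using [1, Theorem 4.2], we get $\Sigma_n/n\to\Gamma$ and $n^{-1/2}S_{\lfloor nt\rfloor}(Y)\Rightarrow W_\Gamma(t)$.

Now $a_{n,1}=O(\sqrt n)$, so Propositions 13 and 14(i) allow us to replace $S_k(Y)$ by $kT_k$. Finally, $T_k\to0$ almost surely by the ergodic theorem. Hence $\sup_k|T_k|<\infty$, and the factor $\lfloor nt\rfloor$ may be replaced by $nt$. $\square$

**Proof of Theorem 3.** Let $(\epsilon_i)$ be iid standard normal variables and put $I_i=\mathbf 1\{X_i\le q\}$.

*A construction for (a) and (b).* Let $(U_i)$ be iid uniform on $[0,1]$ and independent of $\epsilon$, and let $Z_i=(U_i,\epsilon_i)$. Take integer powers of two $\delta_1>\delta_2>\cdots$ with $2\delta_1\le\min(p,1-p)$, and integers $k_1<k_2<\cdots$. For each $l$, let $\eta_{i,l}\in[-\frac12,\frac12]$ be a fixed odd function of $(\epsilon_{i-k_l+1},\dots,\epsilon_i)$. With $\chi(x)=\min(1,(2-|x|)_+)$, define
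$$F_i(x)=p+x+\sum_l\delta_l\,\eta_{i,l}\,\chi(x/\delta_l)\quad(-p\le x\le1-p),\qquad X_i=F_i^{-1}(U_i).$$
The sets $\{\delta_l<|x|<2\delta_l\}$ are disjoint, so $F_i$ is a distribution function with slope in $[\frac12,\frac32]$. Given $\epsilon$, the $X_i$ are independent with distribution functions $F_i$. Since $\mathbb E\eta_{i,l}=0$, $X_i$ is uniform on $[-p,1-p]$, and $q=0$.

Given $k$, let $l$ be the first index with $k_l>k$. Deleting the terms of index at least $l$ from $F_0$ produces an $\mathcal F_{-k}^k$-measurable variable. It equals $X_0$ unless both lie in $[-2\delta_l,2\delta_l]$, an event of probability $4\delta_l$. Hence
$$\nu(k)\le(4\delta_l)^{3/2}.\tag{3}$$
In both examples we arrange that $4\delta_l\le v(k_l)^{2/3}$ and $\delta_l=O(k_l^{-1/2})$. Then $\nu\le v$ and $\nu(k)=O(k^{-3/4})$, and Corollary 5 gives $(B)$ and $(B^*)$.

Put $\zeta_{i,k}=\operatorname{sgn}(\epsilon_{i-k+1}+\dots+\epsilon_i)$. For $1\le i\le n$,
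$$\operatorname{Cov}\big(\zeta_{i,k},S_n(\epsilon)\big)=\sqrt{2/\pi}\;k^{-1/2}\min(i,k).\tag{4}$$

*(a)* Since $v$ is non-increasing and $\limsup k^{3/4}v(k)>0$, there are a power of two $c>0$ and powers of four $n_l$ with $n_{l+1}/n_l\to\infty$ and $4cn_l^{-1/2}\le v(2n_l)^{2/3}$. Taking $n_1$ large, set
$$\delta_l=cn_l^{-1/2},\qquad k_l=2n_l,\qquad \eta_{i,l}=\tfrac14(\zeta_{i,n_l}-\zeta_{i-n_l,n_l}).$$
By telescoping, $|\sum_{i\le n}\eta_{i,j}|\le\min(n,n_j)$. Therefore, for $n=n_l$ and $l\to\infty$,
$$n^{-1/2}\sum_{j\ne l}\delta_j\Big|\sum_{i\le n}\eta_{i,j}\Big|\le c\sum_{j\ne l}\min\Big(\frac{n_j}{n_l},\frac{n_l}{n_j}\Big)^{1/2}\to0 .$$
The variables $\xi_l=cn_l^{-1}\sum_{i\le n_l}\eta_{i,l}$ are uniformly bounded. By (4), their covariances with $n_l^{-1/2}S_{n_l}(\epsilon)$ are bounded away from zero, and so are their variances. Along a subsequence, $\xi_l\Rightarrow\xi$ with $\mathbb P(\xi\ne0)>0$.

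Fix $x$ and $n=n_l$. The event $\{\sqrt n\,q_n\le x\}$ says that
$$n^{-1/2}\sum_{i\le n}\big(\mathbf 1\{X_i\le x/\sqrt n\}-p\big)\ge0 .$$
Given $\epsilon$, the left side has mean $x+\xi_l\chi(x/c)+o(1)$. By the ergodic theorem, its conditional variance tends almost surely to $\sigma^2=\mathbb E[F_0(0)(1-F_0(0))]>0$. The Berry–Esseen inequality, applied conditionally, gives along the subsequence
$$\mathbb P(\sqrt n\,q_n\le x)\to\mathbb E\,\Phi\big((x+\xi\chi(x/c))/\sigma\big),$$
where $\Phi$ is the standard normal distribution function. The limit equals $\Phi(x/\sigma)$ for $|x|\ge2c$. Its derivative at $0$ is $\mathbb E\Phi'(\xi/\sigma)/\sigma<\Phi'(0)/\sigma$. It is therefore continuous and not Gaussian.

The claim about centring and scaling follows from the convergence of types theorem. Also $n/a_{n,1}^2=1-\Gamma_{n,11}$. So the conclusion of Theorem 1 would force the limit variable, multiplied by $\sqrt{1-g}$, to be $\mathcal N(0,g)$ for some $g\in[0,1]$, which is impossible.

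*(b)* We have $\sum_j2^{j/2}v(2^j)^{2/3}=\infty$. Choose $c_j\downarrow0$ so slowly that $d_j=\min(v(2^j)^{2/3},c_j2^{-j/2})$ still satisfies $\sum_j2^{j/2}d_j=\infty$. Round each $d_j/4$ down to a power of two. Let $\delta_1>\delta_2>\cdots$ be the values obtained, and let $k_l=2^j$ for the last index $j$ giving $\delta_l$. Discard finitely many $l$ so that $\delta_1$ is small enough. Summing geometric series shows that $\sum_l\delta_l\sqrt{k_l}=\infty$, while $\delta_l\sqrt{k_l}\to0$.

Take $\eta_{i,l}=\zeta_{i,k_l}/2$. By (3), condition $(N)$ holds, so Theorem 1 applies. By Cauchy–Schwarz, (4) and Fatou's lemma,
$$\Big(\frac{\operatorname{Var}S_n(I)}n\Big)^{1/2}\ge\frac{\operatorname{Cov}(S_n(I),S_n(\epsilon))}n=\frac1{\sqrt{2\pi}}\sum_l\frac{\delta_l}{\sqrt{k_l}}\cdot\frac1n\sum_{i\le n}\min(i,k_l)\to\infty .$$
Thus $n(q_n-q)/a_{n,1}\Rightarrow\mathcal N(0,1)$ with $a_{n,1}/\sqrt n\to\infty$, which proves (b).

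*(c)* We use a spectral construction in the manner of Helson and Sarason [8]. Let $t_k=v(k^2)/(4k)$, so that $\sum_kt_k=\infty$, and put
$$h(z)=\exp\Big(\sum_{k\ge1}t_kz^k\Big)=\sum_{k\ge0}h_kz^k .$$
The $h_k$ are non-negative and bounded by the coefficients of $(1-z)^{-1/4}$. Hence $\sum h_k^2<\infty$, while $\sum h_k=\infty$. Let $X_i=Z_i=\sum_kh_k\epsilon_{i-k}$. Its covariances are non-negative and not summable.

For a Gaussian sequence, $\rho(n)$ is the supremum of the correlations between finite linear combinations of past and future variables [10]. Two such combinations have covariance
$$\frac1{2\pi}\int_{-\pi}^{\pi}z^n\,(Ph)(z)\,(Qh)(z)\,e^{-2iu(\lambda)}\,d\lambda,\qquad z=e^{i\lambda},\quad u(\lambda)=\sum_kt_k\sin k\lambda .$$
Here $P$ and $Q$ are polynomials, and the $L_2$ norms of $Ph$ and $Qh$ on the circle are the two standard deviations. The integral vanishes if $e^{-2iu}$ is replaced by a trigonometric polynomial of degree less than $n$. So $\rho(n)$ is at most the uniform distance from $e^{-2iu}$ to these polynomials.

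Since $t_k$ decreases, $\sup_\lambda|\sum_{a\le k\le a'}t_k\sin k\lambda|\le C\sup_{k\ge a}kt_k$ for all $a\le a'$ [25, Chapter V, §1]. Let $\ell=\lceil\sqrt n\rceil-1$ and let $u_\ell$ be the $\ell$-th partial sum of $u$. Then $|u_\ell|\le C$ and $|u-u_\ell|\le Cv(n)$. The Taylor polynomial $\sum_{j\le\ell}(-2iu_\ell)^j/j!$ has degree at most $\ell^2<n$, and it is within $C^{\ell+1}/(\ell+1)!=O(1/n)$ of $e^{-2iu_\ell}$. Thus $\rho(n)=O(v(n))$, and Theorem 1 applies.

Gaussian integration by parts gives $\operatorname{Cov}(S_n(I),S_n(X))=-f\operatorname{Var}S_n(X)$. Hence $\operatorname{Var}S_n(I)/n\ge f^2\operatorname{Var}S_n(X)/n\to\infty$, and we conclude as in (b).

*(d)* Choose $m'>m$ with $s<\frac{m'-2}{2(m'-2r)}$. For $l\ge1$ put $x_l=2^l$, $u_l=x_l^{-m'}$ and $k_l=\lceil x_l^{(m'-2)/(2s)}\rceil$. Let $\beta_{i,l}$ be independent Bernoulli variables with means $u_l/k_l$, independent of $\epsilon$. Set
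$$Z_i=(\epsilon_i,(\beta_{i,l})_l),\qquad X_i=\epsilon_i+\sum_lx_l\max_{0\le j<k_l}\beta_{i-j,l}.$$
The density of $X_0$ is smooth and positive. Minkowski's inequality gives $\|X_0\|_m<\infty$ and $\nu(k)\le\sum_{k_l>k}x_lu_l^{1/2}=O(k^{-s})$.

Let $n=\lceil k_l/u_l\rceil$, and consider the indices $i\in(-k_l,n]$ with $\beta_{i,l}=1$. Let $E_0$ be the event that there is none. Let $E_1$ be the event that there is exactly one and that it lies in $[1,n-k_l]$. Both probabilities tend to $e^{-1}$ as $l\to\infty$.

A sample conditioned on $E_1$ is obtained from a sample conditioned on $E_0$ by adding $x_l$ on an independent random block of $k_l$ indices. The centred observations then increase by at least $x_l/2$ on the block, and decrease by $x_lk_l/n$ elsewhere. Use $|y+d|^r\ge2^{1-r}|d|^r-|y|^r$ on the block and $|y+d|^r\ge|y|^r-r|y|^{r-1}|d|$ elsewhere. We find that $n\hat\mu_{r,n}$ increases by at least
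$$2^{1-2r}k_lx_l^r-O_P(k_lx_l).$$
Now $r>1$, and $k_lx_l^r/\sqrt n\sim(k_lu_l)^{1/2}x_l^r\to\infty$ by the choice of $m'$. So $\sqrt n(\hat\mu_{r,n}-\mu_r)$ cannot be tight under both conditional laws. Hence it is not tight. $\square$

### 5.2 Proofs of Corollaries

**Proof of Corollary 5.** For $2\le b\le m/r$, define $u\in[b,m]$ by $1/u=1/b-(r-1)/m$. The mean value theorem and Hölder's inequality give
$$\nu_b(X,k)+\nu_b(|X-\mu|^r,k)\le C\nu_u(X,k).\tag{5}$$
Interpolation between $L_2$ and $L_m$ gives $\nu_u(X,k)\le C\nu(k)^\theta$, where $\theta=(1/b-r/m)/(1/2-1/m)$. As $b\downarrow2$, $\theta$ tends to $(m-2r)/(m-2)$. So $s\theta>1/2$ for some $b>2$, which proves $(B)$ and $(B^*)$. Finally, $\frac{m-2}{2(m-2r)}<\frac34$ is equivalent to $m>6r-4$. $\square$

**Proof of Corollary 6.** The statistic is unchanged when every $T_k$ is multiplied by $\Sigma_n^{-1/2}$. Apply Theorem 1 and the continuous mapping theorem, noting that the limiting matrix is almost surely invertible. $\square$

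**Proof of Corollary 7.** We have $\nu(k)\le\nu_m(X,k)\le2\|Z_0\|_m\tau(k)$. Apply (5) with $b=m/r$ and $u=m$. $\square$

### 5.3 Proofs of Auxiliary Results

**Proof of Lemma 9.** Let $(\xi_i)$ be a centred stationary sequence whose maximal correlation coefficients are at most $\rho(\cdot)$. Write $S_n$ for its partial sums and $x_j=\|\mathbb E[S_{2^j}\mid\xi_i,\ i\le0]\|_2$. The inequality of Peligrad and Utev [15, Proposition 2.3] states that, with a universal constant,
$$\big\|\max_{k\le2^J}|S_k|\big\|_2\le C2^{J/2}\Big(\|\xi_0\|_2+\sum_{j<J}2^{-j/2}x_j\Big).$$
Inserting a gap of length $g=2^{\lfloor j/3\rfloor}$ between two blocks gives
$$\|S_{2^{j+1}}\|_2\le(2+2\rho(g))^{1/2}\|S_{2^j}\|_2+2g\|\xi_0\|_2 .$$
By iteration, $\|S_{2^j}\|_2\le C2^{\gamma j}\|\xi_0\|_2$. Also $x_{j+1}\le x_j+\rho(2^j)\|S_{2^j}\|_2$. In both cases for $\gamma$, it follows that $\sum_{j<J}2^{-j/2}x_j\le C2^{(\gamma-1/2)J}\|\xi_0\|_2$. Hence $\|\max_{k\le n}|S_k|\|_2\le Cn^\gamma\|\xi_0\|_2$.

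If $n\ge2\ell+1$, apply this bound to $V$ along each residue class modulo $2\ell+1$, and add. For smaller $n$, the trivial bound $n\|V_0\|_2$ suffices. $\square$

**Proof of Proposition 10.** Write $S_n=S_n(V)$. Steps 1 and 2 concern one coordinate, with $a_n^2=n+\|S_n\|_2^2$.

*Step 1: variances.* Let $N=n+n'$, $g=\lceil N^{1/3}\rceil$ and $E_N=\Delta_b(V,N)+g\|V_0\|_b=o(\sqrt N)$. The sums $S_n$ and $S_N-S_n$ are within $E_N$, in $L_b$, of
$$U=\mathbb E[S_{n-g}\mid\mathcal F_1^{n-g}]\qquad\text{and}\qquad U'=\mathbb E[S_N-S_n\mid\mathcal F_{n+1}^N]$$
respectively, where $U=0$ if $n\le g$. The correlation of $U$ and $U'$ is at most $\rho(g)$ in absolute value. With $\sigma^2=\|S_n\|_2^2+\|S_{n'}\|_2^2$, this gives
$$\big|\,\|S_N\|_2-\sigma\big|\le\rho(g)\sigma+5E_N.\tag{6}$$
So $a_N^2=(1+o(1))(a_n^2+a_{n'}^2)$, uniformly over $n+n'=N$. In particular $a_n\le Ca_N$ for $n\le N$, and $a_{2n}/a_n\to\sqrt2$. Consequently, for every $\varepsilon>0$,
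$$a_n\le C_\varepsilon(n/N)^{1/2-\varepsilon}a_N\qquad(n\le N).\tag{7}$$

*Step 2: moments of order $b$.* Take $n=n'$. We have
$$|U+U'|^b\le(1+\varepsilon)(|U|^b+|U'|^b)+C_\varepsilon|UU'|^{b/2},$$
and, since $b/2\le2$,
$$\mathbb E|UU'|^{b/2}\le(\|U\|_2\|U'\|_2)^{b/2}+\rho(g)(\|U\|_b\|U'\|_b)^{b/2}.$$
Thus $\|S_{2n}\|_b\le(2+3\varepsilon)^{1/b}\|S_n\|_b+Ca_n$ for large $n$. Choose $\varepsilon$ with $(2+3\varepsilon)^{1/b}<\sqrt2$. Then $\|S_n\|_b/a_n$ is bounded along the powers of two. Binary expansion and (7) give $\|S_n\|_b\le Ca_n$ for all $n$.

*Step 3: the limit.* By Step 2 and (7), the increment over $[s,t]$ of the polygonal version of $D_n^{-1}S_{\lfloor nt\rfloor}$ has $b$-th moment at most $C|t-s|^{b(1/2-\varepsilon)}$. The exponent exceeds $1$ for small $\varepsilon$. So these processes are tight in the space of continuous functions [1, Theorem 12.3].

Every limit has stationary increments. It also has independent increments: as in Step 1, sums over disjoint intervals are within $o(\sqrt n)$ of variables whose $\sigma$-fields are separated by gaps tending to infinity. A continuous process with stationary independent increments is a Brownian motion with drift. Uniform integrability shows that the drift is zero and the covariance is $\Gamma$.

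Uniform integrability also gives $\operatorname{Var}S_{\lfloor nt\rfloor}-t\operatorname{Var}S_n=o(a_n^2)$ in each coordinate. Hence $a_{\lfloor nt\rfloor}^2/a_n^2\to t$, which proves (i).

*Step 4: part (ii).* By polarisation we may take $d=1$. Put $s_j=2^{-j/2}\|S_{2^j}\|_2$. By (6), $|s_{j+1}-s_j|\le\alpha_j(1+s_j)$ with $\sum_j\alpha_j<\infty$. So $s_j$ is bounded, and then convergent. The slowly varying sequence $a_n^2/n$ thus converges along the powers of two. By the uniform convergence theorem for slowly varying functions, it converges. $\square$

**Proof of Proposition 11.** We show that there is an absolute constant $C_0$ such that, for all integers $K\ge2$ and $k\ge1$ with $K^3\rho(k)^{1/2}\le1$,
$$A(Kk)\le C_0K\,A(k)+C_0\Lambda^2K^6\,k^3\nu(k)^2.\tag{8}$$
To deduce the proposition, fix $K=2^\kappa$ with $C_0K\le K^{6/5}$, and put $\alpha_j=2^{-j/2}A(2^j)^{1/3}$. Since $\rho(k)\to0$, (8) gives
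$$\alpha_{j+\kappa}\le2^{-\kappa/10}\alpha_j+C2^{j/2}\nu(2^j)^{2/3}$$
for all large $j$. Iteration yields $\alpha_j\le C2^{-j/2}e_j$.

In the proof of (8), all constants $C$ are absolute. Fix $R>0$ and $w=u^2\in\mathcal W_R$. Write $A=A(k)$, $H=H_k(w)$ and $x=KkR$.

*Step 1: one block.* For $y>0$, the class $\mathcal W_{y/k}$ contains a function $\bar w$ equal to $1$ within distance $y/(2k)$ of $q$. Since $k\,\mathbb E\bar w(X_0)\le y$, Markov's inequality gives
$$\mathbb P\big(\#\{i\le k:|X_i-q|\le y/(2k)\}\ge2y\big)\le\mathbb P(H_k(\bar w)\ge y)\le A/y^3.\tag{9}$$
We have $H\ge-kR$ and $\mathbb EH=0$, so $\mathbb EH_+\le kR$ and $\mathbb E|H|\le2kR$. Moreover,
$$\mathbb P(|H|>z)\le64A/z^3\qquad(z\ge kR).\tag{10}$$
Indeed, for $z\le4kR$ the probability is at most $A/(kR)^3$, by the definition of $A$. For $z>4kR$, the event forces more than $z$ observations into $(q-R,q+R)$, and (9) applies with $y=z/2$.

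Integrating (10) and using the definition of $A$, we get
$$\mathbb E(|H|\wedge x)^4\le CAx,\qquad \mathbb E(H-x)_+\le\min(kR,\ CA/x^2).\tag{11}$$
For any $z>0$, split $\mathbb EH^2$ over the ranges $|H|\le kR$, $kR<|H|\le z$ and $|H|>\max(z,kR)$. This gives $\mathbb EH^2\le(AkR)^{1/2}+2zkR+CA/z$. Optimising in $z$,
$$(\mathbb EH^2)^2\le CAkR.\tag{12}$$

*Step 2: truncation and approximation.* Cut $\{1,\dots,Kk\}$ into $K$ consecutive blocks of length $k$. Let $N_l$ and $N_l'$ be the sums over the $l$-th block of $w(X_i)$ and of $w(X_i^{(k)})$. Put
$$\xi_l=\big(N_l-k\mathbb Ew(X_0)\big)\wedge x,\qquad \xi_l'=\big(N_l'-k\mathbb Ew(X_0)\big)\wedge x .$$
By (10) and a union bound,
$$\mathbb E\big(|H_{Kk}(w)|\wedge x\big)^4\le64KAx+\mathbb E\Big(\sum_l\xi_l\Big)^4.\tag{13}$$
We have $|\xi_1|=|H|\wedge x$ and $|\mathbb E\xi_1|=\mathbb E(H-x)_+$. By (11), $|\mathbb E\xi_1|^4\le(kR)^3\,CA/x^2$. So (11) and (12) give
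$$K^4|\mathbb E\xi_1|^4+K\,\mathbb E\xi_1^4+K^2(\mathbb E\xi_1^2)^2\le CKAx.\tag{14}$$

Since $w=u^2$, the number $\sqrt{N_1}$ is the Euclidean norm of $(u(X_i))_{i\le k}$. Therefore
$$\big|\sqrt{N_1}-\sqrt{N_1'}\big|^2\le Q:=\Lambda^2R^{-2}\sum_{i\le k}(X_i-X_i^{(k)})^2 .$$
Up to the same additive constant, $\xi_1$ and $\xi_1'$ are $N_1$ and $N_1'$ truncated at a level at most $2x$. Hence $|\xi_1-\xi_1'|\le\min(2x,\,2\sqrt{2xQ})$, and
$$\mathbb E|\xi_1-\xi_1'|^4\le32x^3\,\mathbb EQ=32\Lambda^2K^2x\,k^3\nu(k)^2.\tag{15}$$

*Step 3: summing the blocks.* Let $\zeta_l=\xi_l'-\mathbb E\xi_l'$. Within one residue class of $l$ modulo $4$, these variables depend on windows of $Z$ at distance at least $k$ from each other.

Consider the operator that centres a variable and conditions it across such a gap, in either direction. It has norm at most $\rho(k)$ on $L_2$ and at most $2$ on $L_\infty$. By the Riesz–Thorin theorem, used as in [3], its norm on $L_4$ is at most $(2\rho(k))^{1/2}$.

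Expand the fourth moment of the sum over one class. If the smallest or the largest index of a term occurs only once, Hölder's inequality bounds the term by $(2\rho(k))^{1/2}\mathbb E\zeta_1^4$. A term with two distinct pairs is at most $(\mathbb E\zeta_1^2)^2+\rho(k)\mathbb E\zeta_1^4$. In the remaining terms all four indices agree. So the fourth moment is at most
$$K\mathbb E\zeta_1^4+3K^2(\mathbb E\zeta_1^2)^2+2K^4\rho(k)^{1/2}\mathbb E\zeta_1^4\le3K\mathbb E\zeta_1^4+3K^2(\mathbb E\zeta_1^2)^2 .$$
Add the four classes, and return from $\zeta_l$ to $\xi_l$ by Minkowski's inequality:
$$\mathbb E\Big(\sum_l\xi_l\Big)^4\le C\Big(K^4|\mathbb E\xi_1|^4+K\mathbb E\xi_1^4+K^2(\mathbb E\xi_1^2)^2+K^4\mathbb E|\xi_1-\xi_1'|^4\Big).$$
Combine this with (13)–(15), divide by $x$, and take the supremum over $R$ and $w$. This proves (8). $\square$

**Proof of Lemma 12.** (i) Let $k=2^j$, and let $B$ be the number of $i\le k$ with $\mathbf 1\{X_i\le q\}\ne\mathbf 1\{X_i^{(k)}\le q\}$. Each such $i$ satisfies $|X_i-q|\le|X_i-X_i^{(k)}|$. Hence, for every $y>0$,
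$$B\le\#\{i\le k:|X_i-q|\le y/(2k)\}+\#\{i\le k:|X_i-X_i^{(k)}|>y/(2k)\}.$$
The second count has mean at most $4k^3\nu(k)^2/y^2$. By (9) and Proposition 11,
$$\mathbb P(B\ge3y)\le\frac{A(k)+4k^3\nu(k)^2}{y^3}\le\frac{Ce_j^3}{y^3}.$$
As $b<3$, it follows that $\|B\|_b\le Ce_j$.

Now let $2^{J+1}\le n<2^{J+2}$. Partition $\{2,\dots,n-1\}$ into the intervals $(2^j,2^{j+1}]$ with $0\le j<J$, their mirror images at the right end, and the middle part $(2^J,n-2^J]$. Cut the middle part according to the binary expansion of its length. There are at most three intervals of each length $2^j$, and the $2^j$-neighbourhood of each lies in $[1,n]$.

On an interval of length $2^j$, replace $X_i$ by $X_i^{(2^j)}$. Omit the terms $i=1$ and $i=n$. This gives an $\mathcal F_1^n$-measurable approximation of $S_n(Y_1)$ with $L_b$ error at most $C\sum_{j\le J}e_j$, and (i) follows.

(ii) Choose Lipschitz functions $u_\pm:\mathbb R\to[0,1]$ with $u_-^2\le\mathbf 1_J\le u_+^2$ and $f\int(u_+^2-u_-^2)\le\eta/3$, supported in $(-M,M)$ for some $M\ge\eta$. For $\Lambda$ large enough, the functions $w_\pm(x)=u_\pm((x-q)/R)^2$ belong to $\mathcal W_{MR}$ for every $R$. Integration by parts and $(C)$ give
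$$\frac{\mathbb Ew_\pm(X_0)}R=-\int(u_\pm^2)'(y)\,\frac{F(q+Ry)-p}R\,dy\to f\int u_\pm^2\qquad(R\to0).$$
So for small $R$, the event in (ii) implies $|H_k(w_\pm)|>\eta kR/3$ for one of the two signs. Each of these events has probability at most $A(k)\,kMR/(\eta kR/3)^4$. Apply Proposition 11. $\square$

**Proof of Proposition 13.** Write $a_n=a_{n,1}$ and $S_k=S_k(Y_1)$. By Lemma 12(i), (2) and Proposition 10, we have $\sqrt n\le a_n=o(n)$, and the processes $S_{\lfloor nt\rfloor}/a_n$ are tight with continuous limits that vanish at $0$. Let
$$N_k(x)=\sum_{i\le k}\big(\mathbf 1\{X_i\le q+x\}-\mathbf 1\{X_i\le q\}\big).$$
The definition of $q_k$ gives
$$q_k\le q+x\iff N_k(x)\ge fS_k.\tag{16}$$

*Step 1: a local law of large numbers.* Fix $y\in\mathbb R$ and $\theta\in(0,1)$. Cover $\{1,\dots,n\}$ by at most $2/\theta+1$ consecutive blocks whose length is a power of two $\ell\in(\theta n/2,\theta n]$. Apply Lemma 12(ii) with $R=a_n/n$, so that $\ell R\ge\theta\sqrt n/2$. By (2), each block has $(f|y|+o_P(1))\ell R$ observations between $q$ and $q+yR$.

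Now use that $N_k(yR)$ is monotone in $k$, let $\theta\to0$, and then use that it is monotone in $y$. For every $y_0>0$ we obtain
$$\max_{k\le n}\ \sup_{|y|\le y_0}\Big|\frac{N_k(ya_n/n)}{a_n}-\frac{fyk}n\Big|\to0\quad\text{in probability}.\tag{17}$$

*Step 2: large $k$.* Fix $\varepsilon,\theta>0$. For $\theta n\le k\le n$, put $x_k^\pm=(S_k\pm\varepsilon a_n)/k$. Then $\max_k|x_k^\pm|=O_P(a_n/n)$. By (17),
$$N_k(x_k^\pm)=fS_k\pm f\varepsilon a_n+o_P(a_n)$$
uniformly in these $k$. By (16), with probability tending to one, $|k(q_k-q)-S_k|\le\varepsilon a_n$ for all of them.

*Step 3: small $k$.* Choose $\theta$ so small that the event $E=\{\max_{k\le\theta n}|S_k|<\varepsilon a_n/2\}$ has probability at least $1-\varepsilon$ for large $n$. Put $R_j=\varepsilon a_n2^{-j}$ for $j\ge0$. Let $\bar R$ be a radius for which Lemma 12(ii) holds with $\eta=f/2$ and both $J=(0,1]$ and $J=(-1,0]$. Outside an event of probability at most $C(\varepsilon a_n)^{-3}\sum_{2^j\le n}e_j^3=o(1)$, we have
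$$N_{2^j}(R_j)\ge f\varepsilon a_n/2\qquad\text{and}\qquad N_{2^j}(-R_j)\le-f\varepsilon a_n/2$$
for all $j$ with $2^j\le n$ and $R_j\le\bar R$. The same inequalities then hold for $N_k$ with $2^j\le k<2^{j+1}$. On $E$, (16) gives $k|q_k-q|\le kR_j\le2\varepsilon a_n$ for all such $k\le\theta n$.

The remaining $k$ satisfy $k<2\varepsilon a_n/\bar R$. Since $q_k\to q$ almost surely by the ergodic theorem, the maximum of $k|q_k-q|$ over these $k$ is $o(a_n)$ almost surely.

Altogether,
$$\limsup_n\mathbb P\Big(\max_{k\le n}|k(q_k-q)-S_k|>3\varepsilon a_n\Big)\le\varepsilon,$$
and $\varepsilon$ is arbitrary. $\square$

**Proof of Proposition 14.** The functions $G_k(z)=k^{-1}\sum_{i\le k}|X_i-z|^r$ and $G(z)=\mathbb E|X_0-z|^r$ are convex, and $G'(\mu)=-c_r$. The remainder to be bounded is
$$\mathcal R_k=k\big(G_k(\bar X_k)-G_k(\mu)+c_r(\bar X_k-\mu)\big).$$
If $|\bar X_k-\mu|\le h$, convexity gives
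$$|\mathcal R_k|\le|S_k(X-\mu)|\,\omega_k(h),\qquad \omega_k(h)=\max_\pm\Big|\frac{G_k(\mu\pm h)-G_k(\mu)}{\pm h}+c_r\Big|.\tag{18}$$
By the ergodic theorem, almost surely $\bar X_k\to\mu$, and $\limsup_k\omega_k(h)\to0$ as $h\to0$ along a sequence. Hence $|\mathcal R_k|\le\varepsilon_k|S_k(X-\mu)|$ with $\varepsilon_k\to0$ almost surely. This proves case (i). In case (ii), it disposes of the range $k\le n^{15/16}$.

For the other $k$ in case (ii), take $h=n^{-1/16}$ and $\ell=\lceil n^{1/4}\rceil$. For $|z-\mu|\le1$, the variable $|X_0^{(\ell)}-z|^r$ is bounded in $L_2$. By Cauchy–Schwarz, it is within $C\nu(\ell)$ of $|X_0-z|^r$ in $L_1$. Lemma 9 with $\gamma=3/4$ therefore gives
$$\mathbb E\max_{k\le n}k|G_k(z)-G(z)|\le C\big(n\nu(\ell)+\ell^{1/4}n^{3/4}\big)\le Cn^{13/16}.$$
Also $|G(\mu\pm h)-G(\mu)\pm c_rh|\le Ch^{1+\eta}$ for some $\eta\in(0,1]$. For $r=1$ this follows from $(C^+)$, and for $r>1$ it holds with $\eta=\min(1,r-1)$.

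Apply these bounds at $z=\mu$ and $z=\mu\pm h$. Uniformly in $n^{15/16}\le k\le n$, we get $\omega_k(h)=O_P(n^{-\eta/16})$. In the same range, $\bar X_k-\mu=o_P(h)$ uniformly. By (18), the maximum of $|\mathcal R_k|$ over this range is $O_P(n^{1/2+\varepsilon-\eta/16})$, which is $o_P(\sqrt n)$ for small $\varepsilon$. $\square$
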